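# An approximation scheme for the multi-period local access network expansion problem with growing demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expansion of a local access tree network by cables and concentrators over an arbitrary number of periods. Routing is contiguous and non-bifurcated, may use backfeed, and may be changed between periods. We assume that demands never decrease, that expansion costs are nondecreasing and subadditive, and that the present values of all prices fall at rates within a bounded ratio of each other. Ordinary discounting is a special case. For every fixed ε > 0 we compute a plan that respects all capacities and costs at most 1 + ε times the optimum. The running time is both pseudo-polynomial and quasi-polynomial. It is polynomial if the switching center is the only existing concentrator and concentrator prices lie within a constant factor of each other. Even on stars of this kind the problem is strongly NP-hard, and two periods suffice to exclude a fully polynomial scheme unless P = NP. Without the assumption on demands, or the one on price trends, approximation within any constant factor is NP-hard.

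*Keywords:* Dynamic programming; Telecommunication networks; Capacity expansion; Approximation schemes

## 1. Introduction

A local access network connects subscribers to a switching center through a tree of cables. When demand outgrows the network, the operator can add cable or install concentrators, which take traffic off the tree. Since demand keeps growing, the operator must decide when to invest as well as where. A large early investment exploits economies of scale, whereas a postponed one saves interest and profits from falling equipment prices. A survey of planning models is given in [2].

For a single target year the problem is well understood. Balakrishnan et al. [3] formulated the local access telecommunication network expansion problem (LATNEP) and attacked it by Lagrangian relaxation. Flippo et al. [9] solved it for arbitrary decomposable costs in $O(nB^2)$ time, where $n$ is the size of the tree and $B$ bounds the load of a concentrator.

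Much less is known when timing matters. Multi-period models have been treated by decomposition methods [16,20] and by iterative, local search and genetic heuristics [12,18]. Bienstock [4] gave exact and approximate algorithms for a related tree model with fixed batch sizes. The recursion of [9] extends to $H$ periods if one load is recorded per period, but it then takes time $B^{O(H)}$ per node. We know of no earlier approximation scheme for the multi-period version of LATNEP, even with two periods.

The closest guarantees concern knapsack problems. Approximation schemes exist for a fixed number of knapsack constraints [10], and for the incremental knapsack problem, where one capacity changes over time and the item sizes stay fixed [1,8]. In an access network the demands change as well. Moreover, every cable gives a constraint in every period, and the direction of its traffic is itself a decision.

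In this paper we give an approximation scheme for any number of periods, under the three assumptions stated in Section 2. It rests on two reductions of the state space of [9].

The first removes $H$ from the exponent. At suitably chosen moments a planner can afford to order all equipment anew, which splits the horizon into independent windows of bounded length. This is an application of the shifting technique [14].

The second removes the dependence on $B$. Loads cannot simply be rounded, because one extra circuit may trigger an arbitrarily large fixed charge. We show that a few well-chosen subtrees can be made self-sufficient at small cost, with the following effect. Every remaining load is close to a member of a short, precomputed list, where closeness is measured against the traffic removed from that load. The freed capacity then absorbs all rounding errors. Creating slack in order to round is a known device, see for instance [13]. Our contribution is to create it on all cables at once, whatever the cable costs.

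For fixed accuracy and a bounded ratio of price trends, the algorithm is always pseudo-polynomial and quasi-polynomial. It is polynomial when the concentrator price spread $\kappa$ of Section 2 is bounded. We do not obtain polynomial time when $\kappa$ is unbounded and $B$ is exponentially large, unless a small overload is tolerated.

Section 2 states the model, and Section 3 develops the two reductions. The algorithm and the main theorem are in Section 4. Section 5 contains the lower bounds, and Section 6 some final remarks.

## 2. Problem description

Consider a tree with nodes $V=\{0,\dots,n\}$, $n\ge2$, rooted at the switching center $0$. Let $T_v$ be the set consisting of $v$ and its descendants. A *facility* is an edge or the concentrator of a node. The switching center counts as the concentrator of the root.

There are $H$ periods, and an integer $B\ge 2$ bounds the load of a concentrator. Node $v$ has demand $r_v^t\in\{0,\dots,B\}$ in period $t$. Facility $j$ has existing capacity $b_j\in\{0,\dots,B\}$. Ordering $z\in\{0,\dots,B\}$ further units for $j$ in period $t$ has present value $C_j^t(z)$. Each $C_j^t$ is integer-valued, nondecreasing and computable in polynomial time, with $C_j^t(0)=0$.

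We use the routing rules of [3,9]: single level concentration, non-bifurcation and contiguity. They can be expressed as follows. In a *pattern*, every node selects one *outlet*, which is its own concentrator or an incident edge. The root selects its concentrator, and no edge is selected by both ends. Demand follows the outlets until it reaches a concentrator. An outlet may lead away from the root, so backfeed is allowed.

Let $U^t(v)$ be the set of nodes whose route in period $t$ contains $v$, including $v$ itself. The outlet of $v$ carries the load $\ell^t(v)=\sum_{u\in U^t(v)}r_u^t$. A *plan* consists of one pattern per period and orders $z_j^t$ that satisfy (2)–(4) below. The problem is

$$\min\ \sum_{t}\sum_j C_j^t(z_j^t) \tag{1}$$

subject to

$$\ell^t(v)\le b_j+\sum_{\tau\le t}z_j^\tau\qquad\text{if $j$ is the outlet of $v$ in period $t$}, \tag{2}$$

$$\ell^t(v)\le B\qquad\text{for all } v,t, \tag{3}$$

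$$z_j^t\in\{0,\dots,B\}\qquad\text{for all } j,t. \tag{4}$$

As in [9], rerouting is free. A plan always exists, since every node can be given a concentrator. We write OPT for the optimal value and make three assumptions.

**(A1) Growth.** $r_v^t\le r_v^{t+1}$ for all $v$ and $t<H$.

**(A2) Subadditivity.** $C_j^t(\min\{B,z+z'\})\le C_j^t(z)+C_j^t(z')$ for all $j,t,z,z'$.

**(A3) Comparable price trends.** We are given rationals $\gamma_1\ge\dots\ge\gamma_H>0$ and an integer $\omega\ge1$ such that, for all $j$, $z$ and $t\le t'$,

$$(\gamma_{t'}/\gamma_t)^{\omega}\,C_j^t(z)\ \le\ C_j^{t'}(z)\ \le\ (\gamma_{t'}/\gamma_t)\,C_j^t(z).$$

Assumption (A2) says that pooling two orders does not make them dearer. It holds for fixed charge, concave and modular costs, and for any catalog from which several items may be bought at once. Constant prices with arbitrary nonincreasing discount factors satisfy (A3) with $\omega=1$. Larger values let each technology follow its own trend. For example, $\omega=5$ suffices if every present value falls by between 5% and 20% per period.

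If $b_v=0$ and $C_v^t(1)>0$ for all nodes $v\neq0$ and all $t$, we define the *price spread*

$$\kappa=\max_t\ \frac{\max_{v\ne0}C_v^t(B)}{\min_{v\ne0}C_v^t(1)} .$$

Otherwise $\kappa=\infty$. Cable costs and cable capacities do not enter $\kappa$. Finally, $L$ denotes the input length. We take it to be at least $n$, $H$, $\omega$, $\log B$ and the bit length of every cost value and every $\gamma_t$.

## 3. Reductions of the state space

In this section $\varepsilon\in(0,1]$ and $1/\varepsilon$ is an integer.

### 3.1. Dividing the horizon into windows

Let $\delta=\varepsilon/\omega$ and $K=2\omega/\varepsilon^2$. The *level* of period $t$ is the integer $i\ge0$ with

$$(1+\delta)^{-i-1}<\gamma_t/\gamma_1\le(1+\delta)^{-i}.$$

The periods of one level, if there are any, form an *epoch*. Given an *offset* $a\in\{0,\dots,K-1\}$, split the sequence of levels just before each level congruent to $a$ modulo $K$. The epochs in one piece, if there are any, form a *window*.

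Each window defines an instance with one period per epoch, and thus with at most $K$ periods. Such a period has the prices of the first period of the epoch and the demands of its last period. Every window instance starts from the original capacities $b_j$.

**Proposition 3.1.** *For each offset, plans for the window instances combine into a plan for the original instance with the same total cost. For some offset, the optimal values of the window instances sum to at most $(1+3\varepsilon)\mathrm{OPT}$.*

**Proof.** Place the orders of each epoch in its first period, and use its pattern throughout the epoch. By (A1) this gives a plan.

For the second statement, take an optimal plan and any offset. In each epoch use the pattern that this plan has in the last period of the epoch. In the first epoch of a window, pool all orders placed from period 1 to the end of that epoch. In any other epoch, pool the orders placed during the epoch. Truncate the pooled orders at $B$. This gives a plan for every window instance, and by (A2) we may bound its cost by pricing the original orders separately.

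Consider an order of cost $c$, placed in a period $t$ of level $i$. By (A3) it is charged at most $(1+\delta)^\omega c\le(1+2\varepsilon)c$ in its own epoch. It is charged once more in every later window. If the piece defining that window starts at level $i'>i$, this charge is at most $(1+\delta)^{i+1-i'}c$, again by (A3). Each level $i'>i$ starts a piece for exactly one offset. Averaged over the offsets, the later charges are therefore at most

$$\frac cK\sum_{d\ge0}(1+\delta)^{-d}\le\frac{2c}{K\delta}=\varepsilon c .$$

Summing over all orders proves the statement. □

### 3.2. Detaching subtrees

For the rest of Section 3 we consider one window instance. We first make the tree binary, in a way that corresponds to the partial subtrees of [9,17]. A node $v$ with $d\ge3$ children is replaced by a downward path of $d$ nodes starting at $v$, and its $i$th child is attached to the $i$th node of the path.

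The new nodes and edges are called *auxiliary*, the others *original*. Auxiliary nodes have no demand and no concentrator. Auxiliary edges have capacity $B$ and zero costs, and each must be selected by one of its ends. Exactly one node of the path then selects an outlet outside the path, so patterns and their loads correspond to those of the original tree. From now on $V$ and $T_v$ refer to the binary tree, which has $N\le2n+1$ nodes. Note that the lower end of an original edge is an original node.

Fix a period and omit its superscript. Let $f\ne0$ be an original node. A *stand-alone plan* for $f$ serves the demands of $T_f$ in this period by facilities inside $T_f$. It starts from the capacities $b_j$ and pays the prices of this period. Node $f$ need not select its own concentrator.

**Proposition 3.2.** *A stand-alone plan for $f$ whose cost is at most twice the minimum can be computed in polynomial time.*

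**Proof.** We round costs as in [15]. For a unit $\mu>0$, a budget of $\beta$ units buys facility $j$ the capacity

$$\min\bigl\{B,\ b_j+\max\{z:C_j(z)\le\beta\mu\}\bigr\},$$

which is found by binary search. Consider a node $v$ and an integer budget of at most $6N$ units for $T_v$ and the parent edge of $v$. We record whether $T_v$ can be served without that edge, the least load it can send up that edge, and the largest load it can receive through that edge. The first option is disallowed if the edge is auxiliary.

Sending less, or being able to receive more, never harms the rest of the tree. Hence the entries of $v$ follow from those of its at most two children. We enumerate the outlet of $v$, the use of the incident edges, and the division of the budget into at most four parts. This takes polynomial time.

Let $c$ be the minimum cost. If $c=0$, budget zero suffices. Otherwise some integer power $\mu$ of two satisfies $c/(4N)<\mu\le c/(2N)$. There are at most $2N$ facilities, so rounding their costs up to multiples of $\mu$ gives at most $6N$ units, of total value at most $2c$. We try all polynomially many candidates for $\mu$ and keep the cheapest plan found. □

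We store one such plan for each $f$. Let $\pi_f$ be the smaller of its cost and $C_f(B)$.

If the outlet of $f$ in some pattern is its parent edge, we can *detach* $f$ as follows. If $\pi_f=C_f(B)$, we order $B$ units at $f$ and make its concentrator its outlet. Otherwise we *replace* the pattern on $T_f$ by the stored plan. In both cases the parent edge becomes unused. Where a facility already has an order in this period, we keep the larger of the two orders. Thus the cost rises by at most $\pi_f$, and no capacity decreases in any period.

### 3.3. Restricting the loads to a grid

Suppose that a finite *grid* $\Gamma^t\subseteq[0,B]$ is given for each period. A *labeled plan* is a plan together with labels $\lambda^t(v)\in\Gamma^t$ such that

$$\lambda^t(v)\ \ge\ r_v^t+\sum_{u:\ \{u,v\}\text{ is the outlet of }u\text{ in period }t}\lambda^t(u), \tag{5}$$

and such that (2) holds with $\lambda^t(v)$ in place of $\ell^t(v)$. By (5), labels are upper bounds on loads. So these conditions by themselves imply (2) and (3).

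We now construct the grid of a fixed period. A *side* is a set of the form $T_v$ or $V\setminus T_v$. For a side $S$ and a number $\theta\ge0$, let

$$X(S,\theta)=\bigcup\{T_f:\ f\ne0\text{ original},\ T_f\subsetneq S,\ \pi_f\le\theta\}.$$

Let $\mathcal X$ consist of all sides and all sets $X(S,\theta)$. Each side yields at most $N$ different sets $X(S,\theta)$, so $|\mathcal X|\le4N^2$. Put

$$q=1+\lceil\log_2\min\{\kappa,2N\}\rceil,\qquad k=4qK/\varepsilon .$$

An *anchor* is the total demand of the nodes outside a union of at most $3kq+3$ members of $\mathcal X$. The grid $\Gamma$ consists of the loads in the stored stand-alone plans, together with all numbers in $[0,B]$ of the form

$$\rho+m2^h,\qquad \rho\text{ an anchor},\quad m,h\in\mathbb Z,\quad |m|\le2N^2+1,\quad 0\le h\le\log_2B. \tag{6}$$

It can be listed in time $N^{O(kq)}L^{O(1)}$.

To show that this grid suffices, fix a plan of cost $P$ and consider its pattern in the chosen period. The nodes served by one concentrator form a *cluster*. We may assume that every cluster not containing the root has positive demand. Otherwise we let all its nodes select their parent edges, which changes no facility load and reduces the number of clusters.

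A *cut* is the top node $f\ne0$ of a cluster. It is original, because its parent edge is unused. We say that $f$ *hangs from* any set containing its parent. Let $w_f$ be the amount that the plan spends, over all periods, on facilities inside $T_f$. For each cluster from which cuts hang, call one with largest $w_f$ *heavy* and the others *light* (cf. [21]).

**Proposition 3.3.** *There are numbers $\theta_0,\dots,\theta_{q-1}\ge 0$ and a partition of the light cuts into classes $0,\dots,q-1$, of sizes $n_0,\dots,n_{q-1}$, such that $\pi_f\le\theta_i$ for every $f$ in class $i$, and $\theta_in_i\le4P$.*

**Proof.** For a cut $f$, pool the orders placed inside $T_f$ up to the current period. This gives a stand-alone plan. Its cost is at most $w_f$, by (A2) and because prices do not increase. Hence

$$\pi_f\le2w_f\le2P. \tag{7}$$

We claim that, for $\theta>0$, at most $P/\theta$ light cuts have $w_f\ge\theta$. Start at such a cut. Move repeatedly to the heavy cut hanging from the cluster of the current cut, as long as that heavy cut has $w\ge\theta$. We stop at a cut $f^*$ with $w_{f^*}\ge\theta$, strictly below which every cut has $w<\theta$. The starting point is the first light cut on the way up from $f^*$, so different starting points give different end points. The subtrees of these end points are pairwise disjoint, which proves the claim.

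Let $F=\min_{v\ne0}C_v(1)$, taken over the original nodes, if $\kappa<\infty$. Let $F=0$ otherwise. Set

$$\theta_0=\max\{F,P/N\},\qquad \theta_i=2^i\theta_0 .$$

By (7) and $\pi_f\le C_f(B)$, every cut has $\pi_f\le\min\{\kappa,2N\}\,\theta_0\le\theta_{q-1}$. Assign each light cut to the first class $i$ with $\pi_f\le\theta_i$.

There are at most $N$ cuts, and the plan spends at least $F$ on the concentrator in the cluster of each cut. Hence $\theta_0n_0\le P$. If a class $i\ge1$ is nonempty, then $\theta_i>0$, and its members have $w_f>\theta_i/4$ by (7). The claim gives $\theta_in_i\le4P$. □

**Proposition 3.4.** *If a window instance has a plan of cost $P$, then it has a labeled plan of cost at most $(1+\varepsilon)P$ for the grids constructed above.*

**Proof.** We treat one period at an additional cost of at most $\varepsilon P/K$. The changes are determined by the given plan, and they affect other periods only by raising capacities. They can therefore be made for all periods together.

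In what follows, $U(v)$, $\ell(v)$, outlets and clusters refer to the given pattern unless stated otherwise. If the outlet of $v$ is an edge, let $S(v)$ be the side of that edge containing $v$. Otherwise let $S(v)=V$. If $a$ is the top node of the cluster of $v$, then

$$U(v)=\bigl(T_a\cap S(v)\bigr)\setminus\bigcup\{T_f:\ f\text{ is a cut hanging from }U(v)\}. \tag{8}$$

*Step 1: checkpoints.* For each class $i$, process the nodes in the direction of the traffic. The $i$-list of $v$ initially contains the children of $v$ that are cuts of class $i$, and the entries of the $i$-lists of all neighbors whose outlet leads to $v$. If it has more than $k$ entries and the outlet of $v$ is an edge, we call $(v,i)$ a *checkpoint* and replace the whole list by this single entry.

Every node has at most three neighbors, so every list has at most $3k$ entries. Each checkpoint reduces the number of entries being passed on by at least $k$. Hence class $i$ has at most $n_i/k$ checkpoints. By induction along the traffic, the following holds.

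> (∗) Every cut of class $i$ hanging from $U(v)$ is in the $i$-list of $v$, or hangs from $U(c)$ for a checkpoint $(c,i)$ in that list.

*Step 2: creating slack.* A *candidate* for a checkpoint $(c,i)$ is an original node $f\in U(c)$ with $f\neq 0$, $T_f\subsetneq S(c)$ and $\pi_f\le\theta_i$.

Observe that $T_f\subsetneq S(c)$ implies $c\notin T_f$. This is clear if $S(c)=T_c$. Otherwise $S(c)$ misses a child of $c$, and that child would lie in $T_f$ if $c$ did. Consequently, the outlet of a candidate is its parent edge.

For every checkpoint that has a candidate, choose one of largest load. Let $D$ be the set of chosen nodes. Detach the nodes of $D$ from the root downwards, skipping those inside a subtree that has already been replaced. By Proposition 3.3, this costs at most

$$\sum_{i}\theta_i\,\frac{n_i}{k}\le\frac{4qP}{k}=\frac{\varepsilon P}{K}.$$

Inside replaced subtrees we use the exact loads as labels. They belong to $\Gamma$. For every other node $v$, the set of nodes now routed through $v$ is

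$$U'(v)=U(v)\setminus\bigcup\{U(f):\ f\in D\cap U(v),\ f\ne v\}.$$

Let $\ell'(v)$ be its demand, and let $s(v)=\ell(v)-\ell'(v)$. Then

$$s(u)\le s(v)\ \text{ for }u\in U'(v),\qquad \ell(f)\le s(v)\ \text{ for }f\in D\cap U(v),\ f\ne v. \tag{9}$$

*Step 3: each load is close to an anchor.* Let $v$ lie outside the replaced subtrees, and let $a$ be the top node of its cluster. Obtain a set $A$ by deleting from $V$:

- the sides $V\setminus T_a$ and $V\setminus S(v)$;
- the subtree of the heavy cut hanging from the cluster, if there is one;
- the subtree $T_f$ of every cut $f$ in a list of $v$;
- the set $X(S(c),\theta_i)$ for every checkpoint $(c,i)$ in a list of $v$.

These are at most $3kq+3$ members of $\mathcal X$, so the demand $\rho$ of $A$ is an anchor.

If a cut $f$ of class $i$ hangs from $U(c)$, then $T_f\subsetneq S(c)$, and so $T_f\subseteq X(S(c),\theta_i)$. By (∗), we have therefore deleted the subtree of every cut hanging from $U(v)$. By (8), $A\subseteq U(v)$.

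Now let $u\in U(v)\setminus A$. Only sets of the last kind meet $U(v)$. Thus $u\in T_f\subsetneq S(c)$ for a listed checkpoint $(c,i)$ and an original node $f$ with $\pi_f\le\theta_i$. Since $c\in U(v)$, we have $U(v)\cap S(c)=U(c)$, so the route of $u$ reaches $c$. As $c\notin T_f$, it passes through $f$ first. Hence $u\in U(f)$, and $f$ is a candidate for $(c,i)$.

The candidate chosen for $(c,i)$ has load at least $\ell(f)$. It lies in $U(c)\setminus\{c\}\subseteq U(v)\setminus\{v\}$, so $\ell(f)\le s(v)$ by (9). We have covered $U(v)\setminus A$ by at most $N$ sets $U(f)$, each of demand at most $s(v)$. It follows that

$$\ell(v)-Ns(v)\le\rho\le\ell(v). \tag{10}$$

*Step 4: rounding.* We assign labels in the direction of the traffic of the new pattern, maintaining

$$\ell'(v)\le\lambda(v)\le\ell'(v)+\frac{|U'(v)|}{N}\,s(v). \tag{11}$$

Let $y$ be the right-hand side of (5) at $v$. It is an integer. By induction and (9),

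$$\ell'(v)\le y\le\ell'(v)+\frac{|U'(v)|-1}{N}\,s(v)\le\ell(v).$$

Together with (10), this gives $|y-\rho|\le Ns(v)$.

If $s(v)<N$, then $y$ has the form (6) with $h=0$, and we set $\lambda(v)=y$. Otherwise choose $h\ge0$ with $s(v)/(2N)<2^h\le s(v)/N$. Let $\lambda(v)$ be the least number $\rho+m2^h\ge y$ with $m$ an integer. Then $|m|\le2N^2+1$ and $\lambda(v)\le y+s(v)/N$.

In both cases (5) and (11) hold. By (11), $\lambda(v)\le\ell(v)\le B$, so $\lambda(v)\in\Gamma$. If the outlet of $v$ is unchanged, its capacity is at least $\ell(v)$. If it has changed, it is a concentrator for which $B$ units were ordered. Thus all labels fit. □

## 4. The approximation scheme

It remains to optimize over labeled plans. We use the recursion of [9], with a vector of labels in place of a single load.

**Proposition 4.1.** *Consider a window instance and grids with at most $G$ points each, for which a labeled plan exists. A labeled plan whose cost is within a factor $1+\varepsilon$ of the cheapest one can be computed in time $(GL/\varepsilon)^{O(K)}$.*

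**Proof.** For each price $p\in\{0,1,1+\varepsilon,(1+\varepsilon)^2,\dots\}$, take the largest $z\le B$ with $C_j^t(z)\le p$. The resulting set $Z_j^t$ contains $B$, has $O(L/\varepsilon)$ members, and is found by binary search. Since costs are integers, raising an order to the next member of $Z_j^t$ multiplies its cost by at most $1+\varepsilon$. We may therefore restrict orders to these sets.

For a vector $y$ with one entry in $[0,B]$ per period, define

$$\Phi_j(y)=\min\Bigl\{\sum_tC_j^t(z^t):\ z^t\in Z_j^t,\ \ b_j+\sum_{\tau\le t}z^\tau\ge y^t\ \text{ for all }t\Bigr\}.$$

Enumeration evaluates $\Phi_j(y)$ in time $(L/\varepsilon)^{O(K)}$.

A *state* $\sigma$ of an edge specifies for each period either that the edge is unused, or a direction and a label. Auxiliary edges are never unused. Let $|\sigma|$ be the vector of labels, with zero for unused periods. Let $g(v,\sigma)$ be the least cost of the facilities in $T_v$ and the parent edge $e$ of $v$, given that $e$ has state $\sigma$. Then

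$$g(v,\sigma)=\Phi_e(|\sigma|)+\min\Bigl\{\Phi_v(y)+\sum_{u\text{ child of }v}g(u,\sigma_u)\Bigr\}. \tag{12}$$

The minimum ranges over the states $\sigma_u$, the periods in which $v$ selects its concentrator, and the labels $y^t\in\Gamma^t$ for those periods. In the other periods $y^t=0$. A choice is admitted if, in every period, $v$ has exactly one outlet and (5) holds at $v$. An empty minimum is $\infty$. An auxiliary node has no concentrator term. The root has no edge term and always selects its concentrator.

The subtrees of different children interact only through the states of the edges at $v$, so (12) is valid. Each edge has at most $(2G+1)^K$ states, and each node has at most three edges. Evaluating (12) from the leaves upwards and tracing back the minimizers gives the result. □

**APPROXIMATION SCHEME FOR MULTI-PERIOD LATNEP**

```
for each offset a = 0, ..., K-1:
    for each window of this offset:
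        for each period of the window instance:
            compute the stand-alone plans of Proposition 3.2;
            construct the grid of Section 3.3;
        compute a labeled plan by recursion (12);
    combine the window plans as in Proposition 3.1;
return the cheapest combined plan
```

**Theorem 4.2.** *Assume (A1)–(A3), and let $\varepsilon\in(0,1]$. A plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time*

$$(L/\varepsilon)^{O(\omega/\varepsilon^2)}\cdot\min\Bigl\{B^{O(\omega/\varepsilon^2)},\ n^{O(\omega^2q^2/\varepsilon^5)}\Bigr\},\qquad q=O\bigl(1+\log\min\{\kappa,n\}\bigr).$$

*In particular, for fixed $\varepsilon$ and $\omega$ and any number of periods, the running time is*

1. *polynomial if $\kappa$ is bounded;*
2. *polynomial in $L$ and $B$ for every $\kappa$;*
3. *at most $n^{O(\log^2n)}L^{O(1)}$ for every $\kappa$.*

**Proof.** Every labeled plan is a plan, so the output satisfies (2)–(4). By Propositions 3.1, 3.4 and 4.1, its cost is at most

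$$(1+3\varepsilon)(1+\varepsilon)^2\,\mathrm{OPT}\le(1+15\varepsilon)\,\mathrm{OPT}.$$

We therefore run the algorithm with $1/\lceil15/\varepsilon\rceil$ in place of $\varepsilon$.

At most $KH$ window instances are solved. Their grids have size $G\le N^{O(kq)}L^{O(1)}$, and $Kkq=O(\omega^2q^2/\varepsilon^5)$. Proposition 4.1 gives the second term of the minimum. For the first term, use the grid $\{0,\dots,B\}$ instead. Every plan is then labeled by its own loads. □

If a small overload is tolerated, the dependence on $\kappa$ disappears.

**Corollary 4.3.** *Assume (A1)–(A3), and let $\varepsilon,\eta\in(0,1]$. In time $(L/(\varepsilon\eta))^{O(\omega/\varepsilon^2)}$ one can compute a plan for the demands $r_v^t/(1+\eta)$ whose cost is at most $(1+\varepsilon)\mathrm{OPT}$. Here OPT refers to the original demands.*

**Proof.** We may assume that $1/\eta$ is an integer. Let $\xi=1+\eta/(2N)$. Use the grid consisting of $0$ and the numbers $\xi^h/2\le B$ with integer $h\ge0$. It has $O(N\eta^{-1}\log B)$ points.

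Take a plan for a window instance, and label it for the reduced demands by rounding the right-hand side of (5) up to the grid. Positive reduced demands are at least $1/2$, so each rounding loses a factor of at most $\xi$. By induction,

$$\lambda(v)\le\xi^{|U(v)|}\,\frac{\ell(v)}{1+\eta}\le\ell(v),$$

where $\ell(v)$ is the original load. The labels therefore fit without further orders. Now apply Propositions 3.1 and 4.1. □

## 5. Complexity results

All instances in this section are stars centered at the root. The root and all edges have existing capacity $B$ and zero costs. The leaves have no existing capacity, and an order at a leaf has a price independent of its positive size. A plan is thus described by the sets $Y_1\subseteq\dots\subseteq Y_H$ of leaves equipped by each period. It is feasible exactly when, in every period $t$, the demand outside $Y_t$ is at most $B$.

The first theorem shows that the polynomial case of Theorem 4.2 cannot be improved to an exact pseudo-polynomial algorithm or to a fully polynomial scheme, unless P = NP. Its reductions adapt ideas for the incremental [5] and the two-dimensional [19] knapsack problem.

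**Theorem 5.1.** *Consider stars satisfying (A1)–(A3) with $\omega=1$.*

1. *The problem is strongly NP-hard, even if $\kappa\le2$.*
2. *For $H=2$ and $\kappa=1$, there is no fully polynomial approximation scheme unless P = NP. Unless FPT = W[1], there is also no scheme with running time $\varphi(1/\varepsilon)L^{O(1)}$ for a computable function $\varphi$.*

**Proof.** (1) Take an instance $\alpha_1,\dots,\alpha_{3m}$ of the strongly NP-hard problem 3-Partition [11], with $\sum\alpha_i=mW$ and $W/4<\alpha_i<W/2$. Let $H=m$ and $B=mW$. In period $t$ the root has demand $tW$, and leaf $i$ has demand $\alpha_i$ and price $(m+1-t)\alpha_i$.

Write $\alpha(Y)=\sum_{i\in Y}\alpha_i$. A plan is feasible exactly when $\alpha(Y_t)\ge tW$ for all $t$, and it costs $\sum_t\alpha(Y_t)$. The value $\sum_ttW$ is attained exactly when a 3-partition exists.

(2) Given positive integers $\alpha_1,\dots,\alpha_m$, $p$ and $\tau$, consider the question whether some $p$ of the $\alpha_i$ sum to $\tau$. It is NP-hard [11], and W[1]-hard with parameter $p$ [7]. Let $W=2\sum\alpha_i$. We may assume that $p\le m-2$ and $\tau\le W/2$. Put

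$$M=(m+1)W,\qquad B=1+(m-p)(M+W)-W/2+\tau,\qquad d=(m-p-1)W+2\tau .$$

The star has $m$ ordinary leaves and one special leaf, with the following demands.

| Node | Period 1 | Period 2 |
|---|---|---|
| root | $1$ | $1$ |
| ordinary leaf $i$ | $M+\alpha_i$ | $M+W-\alpha_i$ |
| special leaf | $d$ | $B$ |

All demands are nondecreasing and at most $B$. Every leaf has price 2 in the first period and 1 in the second, so a plan costs $|Y_1|+|Y_2|$.

In period 1, the demand of $Y_1$ must be at least $pM+\tau$. Since $d+W/2<M$, this requires $p$ ordinary leaves. If $|Y_1|=p$, the condition is $\alpha(Y_1)\ge\tau$.

In period 2, the set $Y_2$ must contain the special leaf, and ordinary leaves of total demand at least $p(M+W)-\tau$. If there are exactly $p$ of these, the condition is that their $\alpha_i$ sum to at most $\tau$.

Since $Y_1\subseteq Y_2$, the optimum is $2p+1$ for a yes-instance and at least $2p+2$ otherwise. An approximation with $\varepsilon=1/(2p+2)$ distinguishes the two cases. □

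Both assumptions on the development over time are needed.

**Theorem 5.2.** *On stars, approximation within any constant factor is NP-hard in each of the following cases:*

1. *(A2) and (A3) hold with $\omega=\kappa=1$, but demands may decrease;*
2. *(A1) and (A2) hold, but prices are only required to be nonincreasing in time.*

**Proof.** Set Cover is NP-hard to approximate within any constant factor [6]. Let $S_1,\dots,S_m$ be sets with union $\{1,\dots,H\}$. Introduce for each set a leaf with price 1 in all periods.

(1) Let $B=m$. In period $t$, leaf $i$ has demand 1 if $t\in S_i$, and 0 otherwise. The root has the demand that brings the total to $B+1$. A plan is feasible exactly when $Y_t$ contains a set covering $t$, for every $t$.

(2) Let $Q=m+1$. In period $t$, leaf $i$ has demand $\sum_{\tau\in S_i,\,\tau\le t}Q^\tau$. Let $R_t$ be the sum of these $m$ demands minus $Q^t$. The numbers $R_t$ are nonnegative and nondecreasing. Put $B=R_H+Q^H$, and give the root the constant demand $Q^H$.

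For each $t\ge2$, add a leaf with constant demand $R_t-R_{t-1}$. Its price is $m+1$ before period $t$ and 0 from then on. Equipping such a leaf early costs more than taking all sets, so we may assume that it is equipped exactly in period $t$.

Period $t$ is then feasible exactly when the set leaves in $Y_t$ have demand at least $Q^t$. Since $m\sum_{\tau=1}^{t-1}Q^\tau<Q^t$, this means that one of them covers $t$.

In both cases, covers yield plans of equal cost, and plans yield covers of no larger cost. □

## 6. Concluding remarks

Under (A1)–(A3), the location and the timing of investments in an access tree can be optimized together to any fixed accuracy, over any horizon and without exceeding a capacity. The exponents are large, and we make no claim of practical efficiency.

The scheme needs only limited forecasts. If the offset is drawn uniformly at random, the proof of Proposition 3.1 gives the same guarantee in expectation. The orders of a period then depend only on demands up to the time at which $\gamma_t$ has fallen by a further factor $e^{O(1/\varepsilon)}$, however fast demand grows afterwards.

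Two questions remain open. The first is whether the running time in case 3 of Theorem 4.2 can be made polynomial. For bounded $\omega$, that case already excludes APX-hardness unless NP has quasi-polynomial algorithms. The second is whether a scheme exists when rerouting between periods is charged or restricted, since both of our reductions use the freedom to reroute.
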